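# Realizable Tables of Causal Relations with Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery labels one variable as a definite cause, a possible cause or a definite non-cause of another without building the whole graph. We study the converse problem: given labels for all pairs, does any equivalence class produce them? We characterize the realizable tables, both without background knowledge and with direct, ancestral and non-ancestral knowledge. A polynomial-time algorithm constructs a realizing graph or shows that none exists. Every table that arises under ancestral knowledge also arises from an MPDAG with no implicit causes. If definite causes are further labelled as explicit or implicit, realizability becomes NP-complete, even without background knowledge. Finally, two rules capture all valid inferences among the three labels in CPDAGs, whereas no finite set of rules does so in MPDAGs.

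## 1 Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). Background knowledge narrows the class, but often leaves several DAGs. For two variables $x$ and $y$, there are then three cases:

- $x$ is a *definite cause* of $y$ if every remaining DAG has a directed path from $x$ to $y$;
- $x$ is a *definite non-cause* of $y$ if none has;
- $x$ is a *possible cause* of $y$ otherwise.

Zheng, Liu and He (2024) showed how to obtain these labels locally. Their algorithm LABITER learns the structure around $x$ and labels each pair $(x,y)$ by independence tests. Their criteria also divide definite causes into *explicit* ones, for which all the DAGs share a causal path, and *implicit* ones.

Running LABITER for every $x$ fills a table one row at a time. With finite data, nothing forces the rows to agree. This raises the question of this paper: **which tables belong to any equivalence class at all?**

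The answer depends on the knowledge allowed. Suppose there are only three variables, where $a$ and $b$ are possible causes of each other and both are definite causes of $y$. No MEC has this table, but the triangle with known edges $a\to y$ and $b\to y$ does. Now add a fourth variable $c$, labelled symmetrically with $a$ and $b$. Knowledge is no longer needed, because $a-c-b$ with $a\to y\leftarrow b$ realizes the table.

The difficulty is that a table hides the skeleton. We cannot simply join all pairs that are possible causes of each other, since an added edge can create implicit causes elsewhere.

Section 2 reviews related work and Section 3 fixes notation. Section 4 characterizes realizable tables, and Section 5 gives the algorithm. Section 6 treats implicit causes and inference rules. Proofs are in the appendix. The contributions are as follows.

- We give necessary and sufficient conditions for realizability, with and without background knowledge (Theorems 1 and 2).
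- We decide these conditions, and construct a realizing graph, in polynomial time (Theorem 3).
- We prove that distinguishing explicit from implicit causes makes realizability NP-complete (Theorem 4).
- We give a complete set of inference rules without background knowledge, and prove that no finite complete set exists with it (Theorem 5).

## 2 Related Works and Methods

**From a graph to its labels.** Perković et al. (2017) characterized possible ancestors under background knowledge. Definite relations were characterized by Chen et al. (2021) and Fang et al. (2022a) for MECs, and by Zuo et al. (2022) under direct knowledge. Zheng et al. (2024) gave local criteria. Schubert et al. (2026) and Ahn et al. (2026) develop the use of knowledge in discovery further. All of these start from a graph or a distribution. We know of no earlier characterization of the tables that can result.

**Consistency problems.** Verma and Pearl (1992) asked whether a list of independencies has a DAG model, and Dor and Tarsi (1992) whether a partially directed graph extends to a DAG. Andersson et al. (1997) and Fang et al. (2022b) characterized the graphs that represent equivalence classes. Borboudakis and Tsamardinos (2012) and Fang et al. (2022b) check ancestral statements against a given MEC. In these problems the input determines the skeleton. In ours the skeleton must be found, and each "possible" entry requires a DAG of each kind.

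**Graph tools.** We use the chordless-path convexity of Farber and Jamison (1986), and we glue graphs along cliques as in Tarjan (1985). Our splitters resemble skew cutsets of a bipartite incidence graph. Guessing the size of a cutset, as in Lemma 9, is an idea from skew partition recognition (Kennedy and Reed, 2008). Theorem 5(b) follows the pattern of Studený's (1992) theorem on conditional independence.

## 3 Preliminaries

### 3.1 Basic concepts

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). A *restricted class* is a nonempty set consisting of all DAGs in one MEC that satisfy some statements of three types:

- direct: $x\to y$;
- ancestral: $x$ is a cause of $y$;
- non-ancestral: $x$ is not a cause of $y$.

An MEC is represented by a completed partially directed acyclic graph (CPDAG). A class defined by direct statements is represented by a maximally oriented one (MPDAG; Meek, 1995). We identify these graphs with their classes.

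A set is *ancestral* in a DAG if it contains the parents of its members. A *down-set* of a partial order contains everything below its members.

In an undirected graph $\Gamma$, let $N[x]$ consist of $x$ and its neighbours. A set $C$ is **convex** if any two distinct nodes of $C$ that are joined by a path with no inner node in $C$ are adjacent. Equivalently, every chordless path with both ends in $C$ lies in $C$.

Cliques are convex. In a connected graph, a convex set of size two is an edge. Intersections of convex sets are convex, so each set has a smallest convex superset, its *hull*.

### 3.2 Problem formulation and existing results

A **table** on a set $V$ of $n$ nodes assigns one of the three labels to each ordered pair of distinct nodes. Write

- $x<y$ if the label of $(x,y)$ is "definite cause";
- $x\rightsquigarrow y$ if it is "definite cause" or "possible cause", or if $x=y$.

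A table is **realizable** if it is the table of a restricted class on $V$. We use the following known results.

**Lemma 1.**

(a) (Fang et al., 2022b, Theorem 3.) Within a fixed MEC, every direct, ancestral or non-ancestral statement is equivalent to a set of clauses of the form "$x$ has a child in $C$".

(b) (Andersson et al., 1997.) If two adjacent nodes of a CPDAG are connected by an undirected path, the edge between them is undirected.

(c) (Dirac, 1961.) A chordal graph is complete or has two non-adjacent simplicial nodes, where $x$ is *simplicial* if $N[x]$ is a clique.

## 4 Characterization of realizable tables

### 4.1 Tables with background knowledge

Given a table, join $x$ and $y$ when $x\rightsquigarrow y$ and $y\rightsquigarrow x$. Call the connected components **blocks**. For $x$ in a block $K$, put
$$D(x)=\{z\in K:z<x\},\qquad R(x)=\{z\in K:x\rightsquigarrow z\},\qquad A(x)=\{z\notin K:z<x\}.$$
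Consider three conditions.

- **(L1)** The relation $<$ is transitive, and $x<y$ excludes $y\rightsquigarrow x$.
- **(L2)** All nodes $x$ of a block $K$ have the same set $A(x)$, written $A(K)$.
- **(L3)** For $x,y$ in different blocks, $x\rightsquigarrow y$ if and only if $R(x)$ meets $A(y)$.

These govern the entries between blocks. The remaining condition concerns the hidden skeleton of each block.

**Definition 1.** A **frame** for a block $K$ is a connected undirected graph $\Gamma$ on $K$ such that:

- **(F1)** if $x<y$, then $N[y]\subseteq N[x]$;
- **(F2)** for every $x$, the component of $x$ in $\Gamma-D(x)$ is $R(x)$;
- **(F3)** for every block $L$, the set $A(L)\cap K$ is convex.

By (F1), each set $D(x)\cup\{x\}$ is a clique of every frame.

**Theorem 1.** For a table $T$, the following are equivalent.

1. $T$ is realizable.
2. $T$ is the table of an MPDAG.
3. $T$ is the table of an MPDAG with no implicit causes.
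4. $T$ satisfies (L1)–(L3), and every block has a chordal frame.

Ancestral knowledge can define classes that no MPDAG represents (Fang et al., 2022b). Theorem 1 shows that it nevertheless creates no new tables. The realizing MPDAG may have a different skeleton from the original class.

### 4.2 Tables without background knowledge

Without knowledge, every definite cause must ultimately be forced by v-structures. This restricts the frames only of blocks that have no causes outside themselves.

**Theorem 2.** A table is the table of a CPDAG if and only if it satisfies (L1)–(L3) and the following.

- **(L4)** Any two distinct nodes of a block are possible causes of each other.
- **(L5)** Every block $K$ with $A(K)=\emptyset$ has a chordal frame in which no nonempty set $A(L)\subseteq K$ is a clique.

The three-variable table of Section 1 fails (L5), because $A(y)=\{a,b\}$ must be an edge.

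## 5 Constructing a graph from a table

Conditions (L1)–(L4) can be checked directly. To find frames, we use a problem that is closed under recursion.

An **instance** $I$ consists of a set $K$, a partial order $<$ on $K$, and two families $\mathcal C,\mathcal R$ of subsets of $K$. We require that $K\in\mathcal R$ and that $\mathcal C$ contain every comparable pair. A **solution** is a graph on $K$ that satisfies (F1), makes each member of $\mathcal C$ convex, and makes each nonempty member of $\mathcal R$ connected.

The complete graph is always a solution, so the difficulty lies in the required non-edges. A **cut** is a pair $(R,D)$ of disjoint sets such that $R\in\mathcal R$, and $\mathcal C$ contains $R\cup D$, $K\setminus R$ and all pairs in $D$. A solution *respects* the cut if no edge joins $R$ to $K\setminus(R\cup D)$.

A block $K$ gives an instance in each setting.

- **With knowledge.** The family $\mathcal R$ consists of $K$ and the sets $R(x)$. The family $\mathcal C$ consists of the sets $A(L)\cap K$, $R(x)\cup D(x)$ and $K\setminus R(x)$, and all pairs in each $D(x)\cup\{x\}$. The listed cuts are the pairs $(R(x),D(x))$.
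- **Without knowledge.** The order is empty, $\mathcal R=\{K\}$, and $\mathcal C$ consists of the sets $A(L)\cap K$.

In the first setting, frames are exactly the solutions that respect all listed cuts. Indeed, a path in a frame can leave and re-enter $R(x)\cup D(x)$ or $K\setminus R(x)$ only through the clique $D(x)$, so both sets are convex.

**Definition 2.** Let $S\subseteq K$ be a nonempty down-set. Its *links* are

- the sets $C\setminus S$, for $C\in\mathcal C$ with $S\not\subseteq C$;
- the sets $R\in\mathcal R$ that are disjoint from $S$.

Its **pieces** are the classes of the finest partition of $K\setminus S$ in which each link lies within one class. We call $S$ a **splitter** if it has at least two pieces. It is *minimal* if no proper subset is a splitter.

For a piece $X$, form the instance $I_X$ by restricting the order, the sets and the cuts to $X\cup S$, and then adding all pairs in $S$ to $\mathcal C$.

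> **Algorithm 1: SPLIT$(I)$**
>
> 1. Choose a splitter.
>    - *With knowledge.* If every listed cut has $R=\emptyset$ or $R\cup D=K$, return the complete graph on $K$. Otherwise take a listed cut with neither property and a minimal splitter $S\subseteq D$. Fail if there is no such splitter.
>    - *Without knowledge.* If there is no splitter, return the complete graph on $K$. Otherwise take a minimal splitter $S$.
> 2. Return the union of SPLIT$(I_X)$ over the pieces $X$ of $S$. Fail if any call fails.

The chosen splitter need not separate the unknown graph. We show that minimality allows any solution to be rebuilt around it, so the algorithm never backtracks.

**Theorem 3.** Algorithm 1 can be implemented in polynomial time. Whichever choices it makes, the following hold.

(a) With knowledge, it returns a chordal frame if the block has a frame, and fails otherwise.

(b) Without knowledge, it returns a chordal solution in which a member of $\mathcal C$ is a clique only if it is a clique in every solution.

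By (b), condition (L5) can be tested on a single graph. The proofs of Theorems 1 and 2 are constructive, which gives the following.

**Corollary 1.** In polynomial time, one can decide whether a table is realizable and whether it is the table of a CPDAG, and construct a realizing graph in each case.

**Example 1.** Take the table of the MPDAG with edges $u\to a$, $a-x-u-b$, and arrows from $a,u,b$ to $y$. In the block $\{a,b,u,x\}$ we have $D(a)=\{u\}$ and $R(a)=\{a,x\}$. The splitter $\{u\}$ has pieces $\{a,x\}$ and $\{b\}$, and Algorithm 1 recovers the block's skeleton.

Although $x$ and $b$ are possible causes of each other, they are not joined. Adding that edge would create the chordless path $a-x-b$ and make $x$ a definite cause of $y$.

## 6 Implicit causes and inference rules

### 6.1 Tables with four labels

A **refined table** replaces each label "definite cause" by "explicit cause" or "implicit cause". These are the four outcomes distinguished by the criteria of Zheng et al. (2024).

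**Theorem 4.** It is NP-complete to decide whether a refined table is that of a CPDAG. The same holds for MPDAGs.

The extra label prescribes hulls. In the tables used in the proof, the definite causes of a node within a block must be the hull of its explicit causes there.

### 6.2 Inference rules

A *rule* is a universally quantified Boolean condition on the three labels among finitely many nodes. Call a table *extendable* if it is a restriction of a realizable table, and *CPDAG-extendable* if it is a restriction of the table of a CPDAG. A set of valid rules is *complete* if every table satisfying them is extendable in the corresponding sense.

**Theorem 5.**

(a) A table is CPDAG-extendable if and only if, for all $x,y,z$,
$$x\rightsquigarrow y\rightsquigarrow z\ \Rightarrow\ x\rightsquigarrow z,\qquad\qquad x<y\rightsquigarrow z\ \Rightarrow\ x<z.$$
The second conclusion includes $x\ne z$.

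(b) For every $k\ge1$, there is a table that is not extendable although all its restrictions to fewer than $k$ nodes are. Hence no finite set of rules is complete for MPDAGs.

## 7 Discussion

Corollary 1 gives an exact test of whether separately computed rows of causal labels fit together. It also decides whether a reported table could have come from independence information alone.

The test concerns only the labels. A realizing graph need not be the true graph or fit the data. We have not optimized the running time or studied finite samples.

Two questions remain open. The first is the complexity of extendability with background knowledge. The second is the complexity of realizing refined tables under ancestral knowledge, which can create implicit causes directly.

## Appendix A. Proofs

### A.1 Preliminary lemmas

An orientation is *moral* if it is acyclic and has no v-structure. Each node counts as its own ancestor and descendant.

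Lemma 2 is standard. Lemma 3 adds a partial order to an argument of Farber and Jamison (1986). Lemma 5 restates the component structure found in Fang et al. (2022b) and Zheng et al. (2024). We prove all three in the form needed here.

**Lemma 2.** Suppose $\Gamma$ has a moral orientation. Then $\Gamma$ is chordal, every ancestral set is convex, and the descendants of $x$ form the component of $x$ in $\Gamma-pa(x)$.

*Proof.* A chordless cycle of length at least four would contain a v-structure. So would a chordless path that leaves an ancestral set and returns to it.

The descendants of $x$ are connected and avoid $pa(x)$. Let $z$ be a non-descendant adjacent to a descendant $y_k$, where $x=y_0\to\dots\to y_k$. Then $z\to y_k$. If $k\ge1$, morality makes $z$ adjacent to $y_{k-1}$, so $z\to y_{k-1}$. Repeating this gives $z\in pa(x)$. ∎

**Lemma 3.** Let $\Gamma$ be chordal, let $<$ be a partial order satisfying (F1), and let $C$ be a convex down-set. Then some ordering of the nodes extends $<$, begins with $C$, and orients $\Gamma$ morally.

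*Proof.* Use induction on the number of nodes. If $C$ contains all nodes, replace it by $\emptyset$.

Let $Y$ be a component of $\Gamma-C$. Its neighbours in $C$ form a clique. Lemma 1(c), applied to $Y$ together with this clique, gives a node $x\in Y$ that is simplicial in $\Gamma$.

Take a maximal element $y\ge x$. Then $y\notin C$, and $y$ is simplicial by (F1). Place $y$ last and apply the induction hypothesis to $\Gamma-y$. ∎

**Lemma 4.** For each node $y$, a restricted class $\mathcal S$ contains a DAG $G_y$ in which the ancestors of $y$ are exactly $\{x:x\le y\}$.

*Proof.* Choose $G\in\mathcal S$ with $W=an(y,G)$ as small as possible. For any $G'\in\mathcal S$, let $G''$ agree with $G'$ inside $W$ and with $G$ elsewhere.

Since $W$ is ancestral in $G$, the graph $G''$ is acyclic. Its v-structures with collider in $W$ are those of $G'[W]$, and hence those of $G[W]$. Nodes outside $W$ keep their parents. Thus $G''$ is equivalent to $G$.

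Consider a clause from Lemma 1(a), witnessed by $x\to c$ in $G$ and by $x\to c'$ in $G'$. If $c\notin W$, then $x\to c$ is in $G''$. Otherwise $x\in W$, and $x\to c'$ is in $G''$: it comes from $G'$ if $c'\in W$, and from $G$ if $c'\notin W$. Hence $G''\in\mathcal S$.

Now $an(y,G'')\subseteq W\cap an(y,G')$. Minimality gives $W\subseteq an(y,G')$ for every $G'\in\mathcal S$. ∎

**Lemma 5.** For a restricted class $\mathcal S$ and its table, the following hold.

(a) The blocks are the components formed by the *reversible* edges, those that occur in $\mathcal S$ with both orientations.

(b) If $a\notin K$ is a parent of a node of a block $K$, then it is a parent of all of $K$ in every DAG of $\mathcal S$.

(c) If a directed path leaves a block from a node $z$, then $z$ is a definite cause of every node in every block the path later enters. In particular, the path does not return.

(d) Each $G\in\mathcal S$ orients each block morally. Replacing this orientation by another moral one gives a DAG equivalent to $G$.

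*Proof.* We first prove (b) and (c) for the components formed by reversible edges.

Let $a\to b$ enter a component, and let $bc$ be reversible. Then $a$ is adjacent to $c$, since otherwise $c\to b$ would lie in a v-structure. A DAG with $b\to c$ has $a\to c$, and this edge is not reversible. Spreading along reversible edges proves (b).

By (b), the successive nodes from which a path leaves components form a directed path in every DAG, and each is a parent of the whole next component. This proves (c).

By (c), nodes of different components cannot satisfy both $x\rightsquigarrow y$ and $y\rightsquigarrow x$. The ends of a reversible edge satisfy both. This proves (a).

By (a) and Lemma 1(b), all edges inside a block are undirected in the CPDAG, so the block contains no v-structure. Reorienting it morally creates no cycle, since by (b) the blocks are ordered acyclically. By (b) again, a v-structure with its collider in the block has both parents outside, so the v-structures are unchanged. ∎

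### A.2 Proof for Theorem 1

The implications $3\Rightarrow2\Rightarrow1$ are immediate.

**$1\Rightarrow4$.** Condition (L1) holds for any nonempty set of DAGs. By Lemma 5(b), nodes of a block have the same ancestors outside it in each DAG, which gives (L2).

If $R(x)$ meets $A(y)$, then clearly $x\rightsquigarrow y$. Conversely, take a directed path from $x$ to a node $y$ in another block. Its last node in the block of $x$ belongs to $R(x)\cap A(y)$, by Lemma 5(c). This gives (L3).

Let $\Gamma$ be the skeleton on a block $K$. It is connected and chordal by Lemmas 2 and 5.

For (F3), take a block $L\ne K$ and $y\in L$. By Lemma 4, the set $A(L)\cap K$ is ancestral in $G_y[K]$, so it is convex.

For (F2), the descendants of $x$ in $K$ are connected and avoid $D(x)$ in every DAG. In $G_x$ the parents of $x$ in $K$ lie in $D(x)$. By Lemma 2, its descendants there fill its component in $\Gamma-D(x)$.

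For (F1), suppose $x<y$ in $K$ and $z\in N[y]\setminus N[x]$. Let $Y$ be the component of $z$ in $\Gamma-N[x]$, and take any $G\in\mathcal S$. The set $Y\cup\{y\}$ is connected, avoids $pa(x,G)$, and contains the descendant $y$ of $x$. By Lemma 2, all of $Y$ descends from $x$.

Any node $s\in K\setminus Y$ adjacent to some $w\in Y$ is a neighbour of $x$. If $w\to s$, acyclicity gives $x\to s$, and we obtain a v-structure in $K$. Hence every edge between $Y$ and $K\setminus Y$ points into $Y$, in every $G$. This contradicts Lemma 5(a).

**$4\Rightarrow3$.** Say that a block $L$ *precedes* $M$ if $L$ meets $A(M)$. By (L1) and (L2),
$$L\text{ precedes }M\quad\Longrightarrow\quad A(L)\subseteq A(M).\tag{1}$$
Thus precedence is a strict partial order.

Let $\mathcal S$ consist of all DAGs obtained as follows. Orient each chordal frame morally and consistently with $<$. Then add $x\to y$ whenever $x\in A(y)$. By Lemma 3, $\mathcal S$ is nonempty.

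These DAGs are equivalent, because each v-structure with collider $y$ has both parents in $A(y)$. Conversely, any equivalent DAG containing all arrows $x\to y$ with $x<y$ lies in $\mathcal S$. So $\mathcal S$ is defined by direct knowledge. It remains to compute its table.

If $x<y$, then $x\to y$ in every member, so $x$ is an explicit cause of $y$. Now fix $y$. Apply Lemma 3 with $D(y)\cup\{y\}$ in its own block and with $A(y)\cap K$ in every other block $K$. In the resulting DAG, $\{x:x\le y\}$ is ancestral. Hence $y$ has no other definite causes.

Directed paths cannot leave a block and return. Within its block, the parents of $x$ always include $D(x)$, and they equal $D(x)$ when the ordering begins with $D(x)\cup\{x\}$. By Lemma 2 and (F2), the nodes of the block that descend from $x$ in some member are exactly $R(x)$.

For $y$ in another block, (1) shows that every directed path from $x$ to $y$ passes through $R(x)\cap A(y)$. Conversely, any node of this set yields such a path in some member. By (L3), the table of $\mathcal S$ is $T$. ∎

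### A.3 Proof for Theorem 2

**Necessity.** Theorem 1 gives (L1)–(L3), with the skeletons of the blocks as frames. By Lemmas 2, 3 and 5(d), any node can be made an ancestor of its whole block. This gives (L4).

Suppose $A(K)=\emptyset$ and that $\emptyset\ne A(L)\subseteq K$ is a clique. Then $K\cup L$ is ancestral, and it contains no v-structure by Lemma 5(b,d). By Lemmas 2 and 3, we can reorient it morally with a node $y\in L$ first. The new DAG is equivalent to the old one, and $y$ has no causes in it. This contradicts $A(L)\ne\emptyset$.

**Sufficiency.** Use the frames from (L5) for blocks with $A(K)=\emptyset$. For the other blocks use complete graphs, which are frames by (L4).

Repeat the construction of $\mathcal S$ in A.2, but keep an arrow $x\to y$ between blocks only if no $z$ satisfies $x<z<y$. This changes no ancestor relation, so the table is unchanged. The nodes of a block $L$ still share their set $P$ of outside parents, so the DAGs are still equivalent.

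We claim that every equivalent DAG contains all arrows from $P$ to each $y\in L$. Use induction along precedence, and assume $P\ne\emptyset$.

- Suppose $P$ meets two blocks. Its nodes in different blocks are incomparable, and hence non-adjacent. Every arrow from $P$ to $y$ then lies in a v-structure.
- Suppose $P\subseteq K$ and $A(K)\ne\emptyset$. Take an outside parent $w$ of $K$. For $x\in P$, the arrow $w\to x$ is forced by induction, and $w$ is not adjacent to $y$. So $x\to y$ is forced.
- Suppose $P\subseteq K$ and $A(K)=\emptyset$. Then $P=A(L)$ contains non-adjacent nodes $a,b$, and $a\to y\leftarrow b$ is forced. Take any other $x\in P$. If it is not adjacent to both $a$ and $b$, then $x\to y$ lies in a v-structure. Otherwise $y\to x$ would force the new v-structure $a\to x\leftarrow b$.

Every equivalent DAG also orients the blocks morally. So $\mathcal S$ is a whole MEC. ∎

### A.4 Proof for Theorem 3

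Lemma 6 combines solutions of the subinstances. Lemmas 7 and 8 go in the other direction, and Lemma 9 finds splitters.

**Lemma 6.** Let $S$ be a splitter, and take a solution of $I_X$ for each piece $X$. Their union solves $I$. It is chordal if they all are, and it respects a cut if they respect its restrictions.

*Proof.* The set $S$ is a clique in each solution. Gluing along a clique preserves chordality, and the claim about cuts is immediate.

Let $C\in\mathcal C$. If $S\subseteq C$, a path between nodes of $C$ with all inner nodes outside $C$ lies in a single $X\cup S$, where convexity applies. If $S\not\subseteq C$, then $C$ lies in a single $X\cup S$. A chordless path cannot leave this set and return, since $S$ is a clique. So $C$ is convex.

A set $R\in\mathcal R$ either lies in one piece, or is a union of connected restrictions that share $R\cap S\ne\emptyset$.

Finally, let $x<y$. If $y\in S$, then $x\in S$, and (F1) holds in every part. If $y$ lies in a piece $X$, then $x\in X\cup S$ because $\{x,y\}\in\mathcal C$. All neighbours of $y$ lie there too, so (F1) again holds. ∎

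**Lemma 7.** Let $\Gamma$ be a solution. Every inclusion-minimal set $S$ for which $\Gamma-S$ is disconnected is a splitter.

*Proof.* The set $S$ is nonempty. By minimality, each $s\in S$ has a neighbour in every component of $\Gamma-S$. If $x<s$, then $N[x]$ meets every component by (F1), so $x\in S$.

Suppose $C\in\mathcal C$ contains nodes $u,v$ of different components. Each $s\in S$ lies on a chordless path from $u$ to $v$, so $S\subseteq C$. A member of $\mathcal R$ disjoint from $S$ lies in one component. Thus no link meets two components. ∎

For a piece $X$ and a solution $\Gamma$, let $\Gamma_X$ be the graph on $X\cup S$ that joins two nodes whenever $\Gamma$ has a path between them with no inner node in $X\cup S$.

**Lemma 8.** Let $S$ be a minimal splitter chosen by Algorithm 1, and let $\Gamma$ be any solution. Then $\Gamma_X$ solves $I_X$ for each piece $X$. With knowledge, if $\Gamma$ respects a cut, then $\Gamma_X$ respects its restriction.

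*Proof.* **Step 1: pieces are connected in $\Gamma$.** By Lemma 7 and minimality, $\Gamma-S'$ is connected for every $S'\subsetneq S$. Shortest paths in $\Gamma-S'$ are chordless, so $C\setminus S'$ is connected for each $C\in\mathcal C$.

Suppose $S\not\subseteq C$ and $C\setminus S\neq\emptyset$. Taking $S'=C\cap S$ shows that the link $C\setminus S$ is connected. Taking $S'=(C\cap S)\setminus\{s\}$ shows that
$$\text{each }s\in C\cap S\text{ has a neighbour in }C\setminus S.\tag{2}$$
Links from $\mathcal R$ are also connected. Hence all pieces are connected.

**Step 2: $S$ is a clique of $\Gamma_X$.** With knowledge, $S\subseteq D$ is already a clique of $\Gamma$.

Without knowledge, assume $|S|\ge2$, and take a piece $X'\ne X$. Each $s\in S$ lies in some $C\in\mathcal C$ that meets $X'$ and does not contain $S$. Otherwise every link of $S\setminus\{s\}$ that meets $X'$ would lie in $X'$, and $S\setminus\{s\}$ would be a splitter. By (2), each $s$ has a neighbour in the connected set $X'$. This proves the claim.

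**Step 3: $\Gamma_X$ is a solution.** Put $W=X\cup S$. A path of $\Gamma$ with ends in $W$ becomes a path of $\Gamma_X$ when its nodes outside $W$ are dropped. So each nonempty $R\cap W$ is connected.

For (F1), let $x<y$ in $W$, and let $z\ne x$ be a neighbour of $y$ in $\Gamma_X$. In a path of $\Gamma$ witnessing this edge, we can replace $y$ by $x$. So $z$ is a neighbour of $x$.

For convexity, suppose $u,v\in C\cap W$ are joined in $\Gamma_X$ by a path with inner nodes outside $C$. Then $\Gamma$ has a path from $u$ to $v$ with no inner node in $C\cap W$. Successive nodes of $C$ on this path are adjacent in $\Gamma$, and the inner ones lie outside $W$. Hence $u$ and $v$ are adjacent in $\Gamma_X$.

**Step 4: cuts are respected.** Let $\Gamma$ respect $(R',D')$, and put $Q'=K\setminus(R'\cup D')$. Suppose $u\in R'$ and $v\in Q'$ are adjacent in $\Gamma_X$. The witnessing path contains some $d\in D'$, which lies in a piece $X'\ne X$. All pairs in $D'$ belong to $\mathcal C$, so $D'$ misses $X$.

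Since $S$ is a clique of $\Gamma$, one of $u,v$ lies in $X$. Suppose $u\in X$. By Step 1, $X\subseteq R'$, so $v\in S$. The set $R'\cup D'\in\mathcal C$ meets both $X$ and $X'$, so it contains $S$. This contradicts $v\in Q'$. The case $v\in X$ is symmetric, using $Q'\cup D'\in\mathcal C$. ∎

**Lemma 9.** Step 1 of Algorithm 1 can be carried out in polynomial time.

*Proof.* **With knowledge.** Let $D$ be any set whose pairs all belong to $\mathcal C$. For each $v\notin D$, $w\in K$ and $1\le k\le|D|$, form a candidate as follows.

- Put $D'=D\setminus\{w\}$, and call $C\in\mathcal C$ *small* if $|C\cap D'|<k$.
- Take the finest partition of $K\setminus D'$ that keeps together each set $C\setminus D'$ with $C$ small, and each $R\in\mathcal R$ disjoint from $D'$. Let $X$ be the class of $v$.
- Let $S$ be the largest down-set contained in $D'$ and in every non-small $C$ that meets $X$.

We claim that if $D$ contains a splitter $S_0$, then some candidate is a splitter. The set $D\setminus S_0$ meets at most one piece of $S_0$, so some piece $X_0$ misses $D$. Take $v\in X_0$, $w$ in another piece, and $k=|S_0|$.

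A set $C\in\mathcal C$ meeting $X_0$ either contains $S_0$ and is not small, or lies in $X_0\cup S_0$ without containing $S_0$ and is small. A set $R\in\mathcal R$ meeting $X_0$ either meets $S_0$ or lies in $X_0$. It follows that $X=X_0$ and $S\supseteq S_0$. Every link of $S$ that meets $X_0$ lies in $X_0$, and $w\notin X_0\cup S$. So $S$ is a splitter.

Testing all candidates therefore finds a splitter in $D$ if one exists. To make it minimal, repeat the search in each $S\setminus\{s\}$ until no smaller splitter is found.

**Without knowledge.** For each $s\in K$, start from the star on $K$ centred at $s$. Whenever two nodes of some $C\in\mathcal C$ are joined by a path with no inner node in $C$, add the edge between them. The final graph $\Gamma^s$ is a solution, and it is contained in every solution that contains the star.

Suppose $S$ is a splitter and $s\in S$. By Lemma 6, the union of the complete graphs on the sets $X\cup S$ is a solution containing the star. So $S$ disconnects $\Gamma^s$. Conversely, every minimum vertex cut of $\Gamma^s$ is a splitter, by Lemma 7.

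Hence a smallest vertex cut over all the graphs $\Gamma^s$ is a smallest splitter, and it can be found by maximum flow. If all these graphs are complete, there is no splitter. ∎

*Proof of Theorem 3.* Use induction on $|K|$. By Lemma 6, every returned graph is a chordal solution that respects all listed cuts.

(a) Suppose a solution $\Gamma$ respects all listed cuts. If the algorithm selects the cut $(R,D)$, then $\Gamma-D$ is disconnected. By Lemma 7, $D$ contains a splitter. By Lemma 8, each subinstance has a solution that respects its cuts. So no call fails.

(b) Suppose $C\in\mathcal C$ is not a clique in some solution $\Gamma$. By Lemma 7 there is a splitter. If $C$ meets two pieces of the chosen splitter $S$, it is not a clique in the output.

Otherwise $C\subseteq X\cup S$ for some piece $X$. By convexity, $\Gamma_X$ adds no edge within $C$. By Lemma 8 and induction, $C$ is not a clique in SPLIT$(I_X)$. The other calls add no new edges within $X\cup S$.

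For the running time, count the pairs in $K$ that are not in $\mathcal C$. A pair counted in a subinstance is also counted in $I$, and in no other subinstance. A pair from two different pieces is counted in $I$ but in no subinstance. So there are at most $\binom n2$ splits. Each instance has $O(n^2)$ sets, and Lemma 9 applies. ∎

### A.5 Proof for Theorem 4

A DAG and a set of known edges form a certificate. Its MPDAG and labels can be computed in polynomial time (Meek, 1995; Zuo et al., 2022), with explicit causes given by directed paths in the MPDAG. So both problems are in NP.

We reduce from 3-SAT. For a formula with $m$ clauses, let $Z=\{r,o,z_1,\dots,z_m\}$. Let $K$ consist of $Z$ and one node for each literal, positive or negative. For a literal $\ell$, put
$$C_\ell=\{\ell,r,o\}\cup\{z_j:\ell\text{ occurs in clause }j\}.$$
Consider the following pairs $(E,C)$:

1. $(P,P)$, for each two-element set $P\subseteq Z$;
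2. $(\{\ell,\bar\ell\},\{\ell,\bar\ell,r\})$, for each variable;
3. $(C_\ell\setminus\{r\},C_\ell)$, for each literal;
4. $(K\setminus\{z_1,\dots,z_m\},K)$.

The refined table has the nodes of $K$, a node $w$, and a node $y_{E,C}$ for each pair. Nodes of $K$ are possible causes of each other. The node $y_{E,C}$ has explicit causes $E\cup\{w\}$, implicit causes $C\setminus E$, and possible causes $K\setminus C$. Every other entry is "definite non-cause".

We use one observation. Let $\Gamma$ be chordal and $E$ a set of nodes. By Lemmas 2 and 3, the nodes that are ancestors of $E$ in every moral orientation form exactly the hull of $E$.

**A satisfying assignment gives a CPDAG.** Define $\Gamma$ on $K$ by making $Z$ a clique, joining every literal to $r$, and joining each true literal to the nodes $z_j$ of its clauses. This graph is connected and chordal.

Each listed $C$ is the hull of its $E$:

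- Type 1 sets are cliques.
- For type 2, the path $\ell-r-\bar\ell$ is chordless, and $r$ is the only neighbour of the false literal.
- For type 3, the path $\ell-r-o$ is chordless. The set $C_\ell$ is convex, because it contains $N[\ell]$ and $C_\ell\setminus\{\ell\}$ is a clique.
- For type 4, each $z_j$ lies on a chordless path $\ell-z_j-o$, where $\ell$ is a true literal of clause $j$.

Add arrows from $E\cup\{w\}$ to each $y_{E,C}$. They all lie in v-structures, so the moral orientations of $\Gamma$ give exactly one MEC. Any node of $K$ can be made an ancestor of all of $K$. Together with the observation, this shows that the MEC has the required refined table.

**An MPDAG gives a satisfying assignment.** Suppose an MPDAG has this refined table. Then $K$ is a block, and its skeleton $\Gamma$ is connected and chordal. No edge inside $K$ is directed, so by Lemma 5(d) the class allows all moral orientations of $\Gamma$.

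The table forces every directed path from $K$ to $y_{E,C}$ to stay in $K$ until its last edge. The explicit causes $E$ are therefore exactly the parents of $y_{E,C}$ in $K$. By the observation, each $C$ is the hull of its $E$.

Type 1 makes $Z$ a clique. Call a literal *selected* if it is adjacent to some $z_j$.

By type 2, the nodes $\ell$ and $\bar\ell$ are non-adjacent, and every path between them passes through $r$. So they are not both selected.

If $\ell$ were adjacent to some $z_j\notin C_\ell$, convexity would make $C_\ell$ a clique. Then $C_\ell\setminus\{r\}$ would be convex, contrary to type 3. So a literal is adjacent to $z_j$ only if it occurs in clause $j$.

If some $z_j$ had no literal neighbour, then $K\setminus\{z_j\}$ would be convex, contrary to type 4. Hence making the selected literals true satisfies the formula.

Every CPDAG is an MPDAG, so the reduction proves both hardness claims. ∎

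### A.6 Proof for Theorem 5

**(a)** In the table of a CPDAG, (L3) and (L4) show that $x\rightsquigarrow y$ exactly when the block of $x$ equals or precedes the block of $y$. This relation is transitive. If $x<y\rightsquigarrow z$, then $x\in A(y)\subseteq A(z)$ by (L2), (L4) and (1). So both rules are valid.

Conversely, suppose a table satisfies both rules. Its blocks are the equivalence classes of the preorder $\rightsquigarrow$, and no block contains a definite pair. Write $K\prec L$ for the induced strict order on blocks.

Add a new node $h_K$ to each block $K$, and label all pairs within a block as possible causes. Add two singleton blocks $\{w_1\},\{w_2\}$ with no causes. Give every node of the enlarged block $L$ the definite causes
$$\{w_1,w_2\}\cup\{x\in V:x<y\}\cup\{h_K:K\prec L\},$$
where $y$ is any original node of $L$. By the second rule, the choice of $y$ does not matter. Define the remaining entries by (L3).

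By the two rules, these sets increase along $\prec$. So (L1)–(L4) hold, and the original entries are unchanged. Condition (L5) holds because every nonempty $A(L)$ contains both $w_1$ and $w_2$. Theorem 2 now applies.

**(b)** Let $K=\{x,u,v_0,\dots,v_k,t_1,\dots,t_k\}$. Define a table $T_k$ on $K\cup\{y\}$ as follows.

- The definite relations are $v_k<x$, $u<y$, $v_0<y$, and $v_{i-1}<t_i$, $v_i<t_i$ for each $i$.
- The node $y$ is a definite non-cause of every other node.
- The node $x$ is a definite non-cause of every other node except $u$ and $y$.
- Each $t_i$ is a definite non-cause of $v_{i-1}$ and $v_i$.
- Every other entry is "possible cause".

*The table $T_k$ is not extendable.* Suppose a realizable table extends it. The node $u$ and each other node of $K$ are possible causes of each other, so $K$ lies in one block. Let $\Gamma$ be a frame for that block.

The definite causes of $y$ in this block form a convex set $C$. This follows from (F3) if $y$ is outside the block, and from (F1) if it is inside. The set $C$ contains $u$ and $v_0$, but not $v_k$.

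By (F1), the nodes $v_0,v_1,\dots,v_k,x$ form a path. By (F2), the set $R(x)$ is connected, contains $u$, and neither contains nor is adjacent to any of $v_0,\dots,v_{k-1}$. A shortest path from $u$ to $v_0$ within $R(x)\cup\{v_0,\dots,v_k\}$ is therefore chordless and passes through $v_k$. This contradicts the convexity of $C$.

*Deleting any $t_i$ makes it extendable.* Add a node $h$ with $h<x$ and $h<y$. Let $\Gamma$ be the union of the three cliques
$$\{h,x,u,v_k\},\qquad \{h\}\cup\{v_j:j<i\}\cup\{t_j:j<i\},\qquad \{h\}\cup\{v_j:j\ge i\}\cup\{t_j:j>i\}.$$
This graph is connected and chordal, and it satisfies (F1). The set $A(y)=\{u,h,v_0\}$ is convex, since $h$ is adjacent to both $u$ and $v_0$ and separates them.

Define the sets $R(\cdot)$ by (F2), and the entries between blocks by (L3). Then $R(x)=\{x,u\}$. For every other node $z$ of $\Gamma$, the set $R(z)$ consists of all nodes of $\Gamma$ outside $D(z)$, because $h$ is adjacent to every other node. In particular, every $R(z)$ contains $u$.

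The resulting table satisfies (L1)–(L3) and agrees with $T_k$ on their common nodes. By Theorem 1 it is realizable.

Any set of fewer than $k$ nodes omits some $t_i$, so the restriction of $T_k$ to it is extendable. Thus $T_k$ satisfies every valid rule in fewer than $k$ variables, and no finite set of rules is complete. ∎
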